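# Base 3 Is Optimal for Semidefinite Formulations of CNF Formulas with Parameter Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The #SAT algorithm of Samer and Szeider yields a linear program for the convex hull of the models of a CNF formula. Its size depends on the incidence treewidth $k$ as $4^k$, and a small change gives $3^k$. We prove, without any complexity assumption, that the base 3 is optimal even for semidefinite programs. For every $\varepsilon\in(0,1)$ and all large $k$, we construct a monotone 3CNF formula of incidence treewidth at most $k$ and size at most $2^{\varepsilon k}$ for which every exact semidefinite formulation needs matrices of order at least $(3-\varepsilon)^k$.

## 1 Introduction

Counting the models of a CNF formula becomes tractable when the formula is close to a tree. Samer and Szeider [16] measure this closeness by the treewidth of the *incidence graph*, which joins each clause to its variables. Given a nice tree-decomposition of width $k$ with $N$ nodes, they count models in $\mathcal O(4^k\,k\,l\,N)$ steps, where $l$ bounds the clause size. Slivovsky and Szeider [17] later lowered the base from 4 to 2 by inclusion–exclusion.

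The older algorithm has a property that the faster one lacks: it never subtracts. Such an algorithm can also optimize over the models and compile them into a circuit. It even describes their convex hull, the *model polytope*, by a linear program. We ask how far the base can be lowered for these purposes. Semidefinite formulations of the model polytope are a natural setting for the question, since they simulate both linear programs and subtraction-free dynamic programs, whether or not these follow a tree-decomposition.

In this paper we show that the answer is 3. The upper bound $\mathcal O(3^kN)$ is a simple modification of the original algorithm (Theorem 1). Our contribution is the lower bound (Theorem 2): *for no $c<3$ do all CNF formulas have exact semidefinite formulations of size $c^k$ times a polynomial in the size of the formula.* This holds already for monotone 3CNF formulas in which each variable occurs at most three times, and it also holds for dual treewidth. The bound is unconditional, so it is unaffected by the announced refutation of the Exponential Time Hypothesis [15]. It does not apply to arbitrary algorithms, as [17] shows.

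It follows that 3 is also the optimal base for subtraction-free weighted model counting, and that compilation into decomposable negation normal form (DNNF) cannot achieve a smaller base. Moreover, polynomial-size encodings that convert incidence treewidth into primal treewidth must lose a factor of at least $\log_2 3$ in the worst case.

The closest earlier work is by Faenza, Muñoz, and Pokutta [6], who obtain semidefinite lower bounds exponential in the primal treewidth from a nonconstructive argument. Primal treewidth admits linear formulations with base 2, so bounds for that parameter cannot reach ours. Capelli, Del Pia, and Di Gregorio [3] derive linear formulations for bounded incidence treewidth from DNNFs. Lee, Raghavendra, and Steurer [12] proved the first superpolynomial semidefinite lower bounds for explicit polytopes, and exponential bounds appear in the recent preprint [18]. Kwan, Sauermann, and Zhao [11] found polytopes of small dimension whose linear formulations are almost as large as their vertex sets. We need this behavior for semidefinite formulations, and for a polytope that fits into a single join node. We know of no published semidefinite lower bound with a base above 2 for incidence treewidth.

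Our formulas have $m$ central clauses, each of which can be satisfied from any of three branches. We show that a formulation must essentially pay for all $3^m$ choices. First we construct a nonnegative function with only pairwise interactions that has no sum-of-squares representation of lower order. Then we show that a factorization which handles all relabelings of this function cannot be "flat". Finally, a formulation much smaller than $3^m$ is flat, and we hash it down to such a factorization while preserving flatness. The second step adapts the method of [12]; the first and third steps are the new ingredients.

## 2 Preliminaries

### 2.1 Formulas and Tree-Decompositions

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A CNF formula $F$ is a set of clauses, and its *size* $\|F\|$ is its number of variables plus its number of clauses. It is *monotone* if no variable is negated. Its satisfying assignments are called *models*.

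We use tree-decompositions and nice tree-decompositions as defined in [16], and we write $\chi(t)$ for the bag of a node $t$. The *primal graph* of $F$ joins variables that share a clause, and the *dual graph* joins clauses that share a variable. We denote the treewidths of the incidence graph and the dual graph by $tw^*(F)$ and $tw^d(F)$. Always $tw^*(F)\le tw^d(F)+1$, since the clauses containing a variable lie in a common bag, to which we can attach a leaf for that variable.

A *subtraction-free circuit* computes a polynomial from variables and nonnegative constants by binary sums and products. Weighted model counting is the evaluation of
$$W_F=\sum_{\tau\text{ model of }F}\ \prod_{x:\,\tau(x)=1}z_x .$$

### 2.2 Extended Formulations

The *model polytope* $P(F)$ is the convex hull of the models of $F$, viewed as 0/1 vectors. A *semidefinite formulation of size $R$* expresses a polytope $P$ as an affine image of the set of positive semidefinite $R\times R$ matrices that satisfy some system of linear equations. It is a *linear formulation* if the matrices are required to be diagonal.

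We write $\mathrm{sxc}(P)$ for the least size of a semidefinite formulation of $P$. This number does not increase when we pass to a face or a projection. We use the following form of the factorization theorem.

**Fact 1** ([7, 9]) *Let $P$ be a polytope of positive dimension and $R=\mathrm{sxc}(P)$. There are positive semidefinite $R\times R$ matrices $X_v$ for the vertices $v$ of $P$, and $Y_s$ for the affine functions $s$ that are nonnegative on $P$, such that $s(v)=\mathrm{tr}(X_vY_s)$ for all $v$ and $s$.*

### 2.3 Matrices

All matrices are real. We write $X\preceq X'$ if $X'-X$ is positive semidefinite, and $\|\cdot\|_2$ for the Frobenius norm. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{j=1}^sM_j\Big)^{\!\top}\Big(\sum_{j=1}^sM_j\Big)\preceq s\sum_{j=1}^sM_j^\top M_j. \tag{1}$$

Suppose that each positive semidefinite matrix $X$ under consideration is bounded by a multiple of $S$. To *normalize by $S$* means to restrict to the range of $S$ and to replace each $X$ by $S^{-1/2}XS^{-1/2}$ and each accompanying $Y$ by $S^{1/2}YS^{1/2}$. This turns $S$ into $I$ and preserves $\preceq$ and $\mathrm{tr}(XY)$.

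Expectations over finite sets are uniform.

## 3 The Upper Bound

The following saving at join nodes is of a familiar kind; compare Alber and Niedermeier [1].

**Lemma 1** *If the incidence graph of $F$ has a nice tree-decomposition of width $k$ with $N$ nodes, then $W_F$ has a subtraction-free circuit with $\mathcal O(3^kN)$ gates.*

*Proof.* Let $t$ be a node, $\alpha$ an assignment to the variables in $\chi(t)$, and $A$ a set of clauses in $\chi(t)$. Consider the extensions of $\alpha$ to the variables of the subtree at $t$ that leave, among the clauses of this subtree, exactly those in $A$ unsatisfied. Give each extension the weight $\prod z_x$, taken over its true variables outside $\chi(t)$. Let $w(t,\alpha,A)$ be the total weight.

The recurrences in Lemmas 1–4 of [16] come from bijections. They remain valid for $w$ if we multiply by $z_x$ whenever a true variable $x$ is forgotten. At a node with one child, each entry of the child is used at most twice, so $\mathcal O(2^k)$ gates suffice. The same bound holds at the leaves and for reading off $W_F$ at the root.

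At a join node with children $t_1,t_2$, fix $\alpha$. For clause sets $A\subseteq B$ in the bag, let $w^*(B,A)$ be the sum of $w(t_2,\alpha,A')$ over all $A'$ with $A'\cap B=A$. The join recurrence becomes
$$w(t,\alpha,A)=\sum_{B\supseteq A}w(t_1,\alpha,B)\,w^*(B,A).$$
If $B$ contains all clauses of the bag, then $w^*(B,A)=w(t_2,\alpha,A)$. Otherwise, for any clause $C\notin B$ of the bag,
$$w^*(B,A)=w^*(B\cup\{C\},A)+w^*(B\cup\{C\},A\cup\{C\}).$$
There are at most $3^{k+1}$ triples $(\alpha,A,B)$, and each costs $\mathcal O(1)$ gates. □

The next lemma is the flow formulation of Martin, Rardin, and Campbell [14].

**Lemma 2** *Let $F$ be satisfiable. If a subtraction-free circuit with $s$ gates computes a polynomial with the same monomials as $W_F$, then $P(F)$ has a linear formulation of size $\mathcal O(s)$.*

*Proof.* Eliminate the gates that compute zero, and give each wire a nonnegative flow. The *load* of a gate or input is the total flow on its outgoing wires; the output has load 1. At a sum gate, require the incoming flows to add up to the load. At a product gate, require each incoming flow to equal the load. Project to the loads of the inputs $z_x$.

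Each monomial gives a feasible flow: count how often one of its derivations uses each wire. Conversely, given a feasible flow, derive a random monomial from the output, choosing at each sum gate a wire with probability proportional to its flow. By induction from the output, the expected number of uses of each wire equals its flow. Hence the projection is $P(F)$. □

Together the two lemmas give the upper bound.

**Theorem 1** *If $F$ is satisfiable and its incidence graph has a nice tree-decomposition of width $k$ with $N$ nodes, then $P(F)$ has a linear formulation of size $\mathcal O(3^kN)$.*

## 4 The Lower Bound

### 4.1 A Pairwise Function That Is Not a Sum of Squares

Let $\Omega=\Sigma_1\times\dots\times\Sigma_n$ be a product of nonempty sets. A real function on $\Omega$ is *pairwise* if it is a sum of functions that each depend on at most two coordinates. A function $g$ is *low* if
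$$\sum_{J\subseteq[n]}(-1)^{|J|}g(a^J)=0\qquad\text{for all }a,a'\in\Omega,$$
where $a^J$ agrees with $a'$ on $J$ and with $a$ elsewhere. The low functions form a vector space, which contains every function that ignores some coordinate.

We seek a nonnegative pairwise function that is not a sum of squares of low functions. As in the characterization of exact theta bodies [8], the obstruction comes from comparing a function with its square root. We first work with infinite sets that have an extension property in the style of Fraïssé.

Let $f:\Omega\to\mathbb N$. A *request* consists of a coordinate $t$, an element $z\in\Sigma_t$, an integer $c_0$, and, for each $u\ne t$, a finite nonempty set $Z_u\subseteq\Sigma_u$ with a function $c_u:Z_u\to\mathbb Z$. We require that
$$f(x,z)+c_0+\sum_{u\neq t}c_u(x_u) \tag{2}$$
be nonnegative for all $x\in\prod_{u\ne t}Z_u$, where $(x,z)$ has $z$ in coordinate $t$. An element $z'\in\Sigma_t$ *serves* the request if $f(x,z')$ equals (2) for all these $x$. We call $f$ *saturated* if every request is served.

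**Lemma 3** *Let $f$ be pairwise and saturated. If $g$ is low and $|g|\le\kappa\sqrt f$ for some constant $\kappa$, then $g=0$.*

*Proof.* By saturation, $f$ takes every value in $\mathbb N$ when one coordinate varies and the others are fixed. We use induction on $n$. For $n=1$, the function $g$ is constant and vanishes at a zero of $f$. Now let $n\ge2$.

(i) *If $a,a'$ differ in one coordinate and $f(a)=f(a')$, then $g(a)=g(a')$.* Say they differ in coordinate $n$, with values $z$ and $z'$. Since $f$ is pairwise, we can write
$$f(x,z')-f(x,z)=\sum_{u<n}e_u(x_u),\qquad\text{where }\sum_{u<n}e_u(a_u)=0 .$$
Put $\Sigma'_u=\{y\in\Sigma_u: e_u(y)=e_u(a_u)\}$. On $\prod_{u<n}\Sigma'_u$, the functions $f(\cdot,z)$ and $f(\cdot,z')$ coincide. Call this pairwise function $f'$.

The function $f'$ is saturated. Indeed, extend a request for $f'$ at coordinate $t$ by $Z_n=\{z,z'\}$ and $c_n=0$. This is a request for $f$. An element $y$ that serves it gives equal values of $f$ with $z$ and with $z'$. This forces $e_t(y)=e_t(a_t)$, so $y\in\Sigma'_t$.

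The function $g(\cdot,z)-g(\cdot,z')$ is low in $n-1$ coordinates, and its absolute value is at most $2\kappa\sqrt{f'}$ on $\prod_{u<n}\Sigma'_u$. By induction it vanishes there, which proves (i).

(ii) *There is a function $\eta$ with $g=\eta\circ f$.* By (i), for each $x\in\prod_{u<n}\Sigma_u$ there is a function $\eta_x:\mathbb N\to\mathbb R$ with $g(x,z)=\eta_x(f(x,z))$. Suppose that $x,x'$ differ in one coordinate, and let $j\in\mathbb N$. Saturation gives $z$ with $f(x,z)=f(x',z)=j$, so $\eta_x(j)=\eta_{x'}(j)$ by (i). Thus all $\eta_x$ are equal.

(iii) *The function $\eta$ is zero.* Given $j$, choose $a$ with $f(a)=j$. For $t=1,\dots,n$, let $a'_t$ serve the request with $z=a_t$, $c_0=1$, all $c_u=0$, $Z_u=\{a_u,a'_u\}$ for $u<t$, and $Z_u=\{a_u\}$ for $u>t$. Then $f(a^J)=j+|J|$ for all $J$. Since $g$ is low,
$$\sum_{i=0}^n(-1)^i\binom ni\eta(j+i)=0 .$$
This holds for every $j$, so $\eta$ is a polynomial. The bound $|\eta(j)|\le\kappa\sqrt j$ now gives $\eta=0$. □

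**Lemma 4** *For every $n$ there are a finite product $\Omega=\Sigma_1\times\dots\times\Sigma_n$, a pairwise function $f:\Omega\to\mathbb N$, and a function $D:\Omega\to\mathbb R$ such that $\mathbb E[Df]=-1$ and $\mathbb E[Dg^2]\ge0$ for all low $g$.*

*Proof.* Start with a single point $a$ and $f(a)=1$. On a finite product, we can serve any request by adding one element $z'$. Extend each $c_u$ to $\Sigma_u$ by a large integer, and define $f(x,z')$ by (2) for all $x$. If the integer is large enough, then $f$ stays nonnegative. The pairwise representation also extends: copy the terms of $z$, add $c_u$ to the term for $\{t,u\}$, and add $c_0$ to the term for $\{t\}$.

Each finite stage has countably many requests. By dovetailing, we obtain finite products $\Omega_1\subseteq\Omega_2\subseteq\cdots$ on whose union $f$ is pairwise and saturated.

Suppose that on every $\Omega_s$ we could write $f=\sum_jg_j^2$ with low functions $g_j$. Then $g=\sum_jg_j(a)g_j$ is low on $\Omega_s$, with $g(a)=1$ and $|g|\le\sqrt f$. A subsequence of these functions converges pointwise on the countable union, and its limit contradicts Lemma 3.

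Hence on some $\Omega=\Omega_s$, the function $f$ lies outside the cone of sums of squares of low functions. This cone is closed, because it is generated by the compact set $\{g^2: g\text{ low},\ \mathbb Eg^2=1\}$, which lies in a hyperplane that avoids the origin. A separating functional gives $D$. □

### 4.2 Flat Families

Let $\mathcal K$ be a convex set of positive semidefinite $R\times R$ matrices. A finite family $(X_u)_{u\in U}$ of members of $\mathcal K$ is *$\delta$-flat in $\mathcal K$* if some $S_0\in\mathcal K$ satisfies
$$X_u\preceq\delta\,|U|\,S_0\qquad\text{for all }u\in U.$$
For such a family, the matrix $S=S_0+\mathbb E_uX_u$ lies in $2\mathcal K$. After normalizing by $S$ we have
$$\mathbb E_uX_u\preceq I\qquad\text{and}\qquad X_u\preceq\delta\,|U|\,I. \tag{3}$$

Let $U=H_1\times\dots\times H_n$ be a finite product. A *relabeling* is a tuple $\pi$ of maps $\pi_i:H_i\to\Sigma_i$, and we write $\pi(u)=(\pi_1(u_1),\dots,\pi_n(u_n))$. The next proof follows the strategy of Lee, Raghavendra, and Steurer [12]: test the factorization against a matrix polynomial of low degree.

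**Lemma 5** *Let $f$ be as in Lemma 4 and let $K\ge1$. There is $c>0$, depending only on $f$ and $K$, with the following property. Let $(X_u)_{u\in U}$ be $\delta$-flat in $\mathcal K$, where $U=H_1\times\dots\times H_n$. Suppose that for every relabeling $\pi$ there is $Y_\pi\succeq0$ with*
$$\mathrm{tr}(X_uY_\pi)=f(\pi(u))\quad(u\in U),\qquad \mathrm{tr}(XY_\pi)\le K\quad(X\in\mathcal K).$$
*Then $\delta\ge c\,(\log 2R)^{-n}$.*

*Proof.* Normalize so that (3) holds; then $\mathrm{tr}\,Y_\pi\le2K$. Put $\Lambda=\max|D|$ and $\theta=1/(8K)$. For a uniformly random $\pi$, consider
$$G=\mathbb E_u\,D(\pi(u))X_u .$$
Its eigenvalues lie in $[-\Lambda,\Lambda]$, and $\mathbb E_\pi\mathrm{tr}(GY_\pi)=\mathbb E[Df]=-1$. Thus $\max\{0,-\lambda_{\min}(G)\}$ has expectation at least $4\theta$. In particular, $\lambda_{\min}(G)\le-2\theta$ with probability at least $2\theta/\Lambda$.

Let $B=(\Lambda I-G)^\ell$ and $\beta=\mathbb E_\pi\mathrm{tr}\,B^2$. Considering each eigenvalue separately, we obtain
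$$\beta\ge\frac{2\theta}{\Lambda}(\Lambda+2\theta)^{2\ell},\qquad \mathrm{tr}\big((G+\theta I)B^2\big)\le R(\Lambda+\theta)^{2\ell+1}.$$
Hence, for a suitable positive integer $\ell=\mathcal O(\log2R)$,
$$\mathbb E_u\mathbb E_\pi\,D(\pi(u))\,\|X_u^{1/2}B\|_2^2=\mathbb E_\pi\mathrm{tr}(GB^2)\le-\theta\beta/2. \tag{4}$$

The values $\pi_i(p)$, for $i\in[n]$ and $p\in H_i$, are independent random variables. For each of them choose an orthonormal basis of functions that contains the constant 1, and expand $B=\sum_\alpha B_\alpha\phi_\alpha$ in the product basis. Say that $\alpha$ *covers* $u$ if $\phi_\alpha$ depends on all of $\pi_1(u_1),\dots,\pi_n(u_n)$. The matrix $B$ is a sum of terms that each involve at most $\ell$ values of each $\pi_i$. Therefore each $\alpha$ with $B_\alpha\ne0$ covers at most $\ell^n$ tuples.

Fix $u$ and write $B=B'_u+B''_u$, where $B''_u$ collects the terms that cover $u$. The two parts are orthogonal for the seminorm $\|M\|_u^2=\mathbb E_\pi\|X_u^{1/2}M\|_2^2$. If we fix all random variables other than $\pi(u)$, then each entry of $X_u^{1/2}B'_u$ is a low function of $\pi(u)$. So $B'_u$ alone contributes a nonnegative amount, by Lemma 4, and
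$$\mathbb E_\pi D(\pi(u))\|X_u^{1/2}B\|_2^2\ \ge\ -\Lambda\big(2\|B'_u\|_u\|B''_u\|_u+\|B''_u\|_u^2\big)\ \ge\ -3\Lambda\|B\|_u\|B''_u\|_u .$$
By (3), we have $\mathbb E_u\|B\|_u^2\le\beta$ and
$$\mathbb E_u\|B''_u\|_u^2\le\delta\sum_u\ \sum_{\alpha\text{ covers }u}\|B_\alpha\|_2^2\le\delta\ell^n\beta .$$
Now (4) and the Cauchy–Schwarz inequality give $\theta/2\le3\Lambda\sqrt{\delta\ell^n}$. □

### 4.3 Hashing

Linear hash functions are only pairwise independent, so matrix Chernoff bounds do not apply to them directly. We instead expose the hash value one digit at a time, as Alon et al. [2] do in the scalar case, and we track the dimension of the directions in which a digit fails to help.

**Lemma 6** *Let $(X_v)_{v\in V}$ be a finite family of positive semidefinite matrices of order at most $R$ with $\sum_vX_v\preceq I$. Let $B_1,\dots,B_d$ be independent random subsets of $V$, each containing each point with probability $\rho\in(0,1/2]$. Suppose that every $v$ has a set $\mathcal N(v)\subseteq V$ such that*

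1. *$\sum_{v'\in\mathcal N(v)}X_{v'}\preceq\rho^{4d}I$;*
2. *for all $c\in[d]$ and $v'\notin\mathcal N(v)$, the events $v\in B_c$ and $v'\in B_c$ are independent.*

*Then, except with probability at most $R\,2^{d-d^2/5}$,*
$$\sum_{v\in B_1\cap\dots\cap B_d}X_v\preceq3\cdot2^d\rho^{0.9d}\,I .$$

*Proof.* Let $S_c$ be the sum of the $X_v$ over $B_1\cap\dots\cap B_c$, with $S_0=\sum_vX_v$. We define subspaces $E_\sigma$ for binary words $\sigma$, starting with the whole space for the empty word. Suppose that $\sigma$ has length $c-1$ and $P$ is the orthogonal projector onto $E_\sigma$. Put $Z=P(S_c-\rho S_{c-1})P$. Let $E_{\sigma1}$ be spanned by the eigenvectors of $Z$ with eigenvalue above $\rho^d$, and let $E_{\sigma0}$ be its orthogonal complement in $E_\sigma$.

Condition on $B_1,\dots,B_{c-1}$, which determine $P$. The numbers $\mathrm{tr}(PX_vPX_{v'})$ are nonnegative, so the two assumptions give
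$$\mathbb E\,\mathrm{tr}\,Z^2\le\sum_v\sum_{v'\in\mathcal N(v)}\mathrm{tr}(PX_vPX_{v'})\le\rho^{4d}\dim E_\sigma .$$
Thus the conditional expectation of $\dim E_{\sigma1}$ is at most $\rho^{2d}\dim E_\sigma$. A word $\sigma$ of length $d$ with at least $d/10$ ones therefore has $\mathbb E\dim E_\sigma\le R\,2^{-d^2/5}$. Except with the stated probability, all these subspaces are zero.

Let $\sigma$ be any other word of length $d$, and let $\psi\in E_\sigma$ be a unit vector. The numbers $\lambda_c=\psi^\top S_c\psi$ are nonincreasing, with $\lambda_0\le1$. Whenever $\sigma_c=0$, we have $\lambda_c\le\rho\lambda_{c-1}+\rho^d$. Hence $\lambda_d\le\rho^{0.9d}+2\rho^d\le3\rho^{0.9d}$. An arbitrary vector is an orthogonal sum of at most $2^d$ vectors from these subspaces, so (1) gives the claim. □

From now on, let $V=[3]^b$. For $v\in V$, let $a_i(v)\in\mathbb F_2^b$ be the indicator vector of $\{j:v_j=i\}$. The three vectors add up to $\mathbf 1$, and any two of them determine $v$. An *$i$-fiber* is a maximal set on which $a_i$ is constant. It has at most $2^b$ points, and for $i'\ne i$ it meets each $i'$-fiber in at most one point.

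A *hash* consists of a finite vector space $H$ over $\mathbb F_2$ and maps $h_1,h_2,h_3:V\to H^3$ such that $h_i(v)$ depends only on $a_i(v)$ and $h_1+h_2+h_3=0$. Additive hashes on three sides are also the device used by Coppersmith and Winograd [4].

A point $v$ is *$i$-valid* if the $i$th component of $h_i(v)$ is zero. If $v$ is $i$-valid for all $i$, then there is a unique $p=(p_1,p_2,p_3)\in H^3$ with
$$h_1(v)=(0,p_2,p_3),\qquad h_2(v)=(p_1,0,p_3),\qquad h_3(v)=(p_1,p_2,0). \tag{5}$$
The *bucket* $V_p$ is the set of points that satisfy (5).

**Lemma 7** *Fix an integer $r\ge1$ and $\gamma\in(0,1]$, and let $b$ be sufficiently large. Suppose that $R,|W|\le3^{rb}$ and that the family $(X_{v,w})_{(v,w)\in V\times W}$ is $2^{-\gamma b}$-flat in $\mathcal K$. Then there is a hash with nonempty buckets for which the family*
$$X_{p,w}=\mathbb E_{v\in V_p}X_{v,w}\qquad((p,w)\in H^3\times W)$$
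*is $2^{-\gamma b/200}$-flat in $\mathcal K$.*

*Proof.* Put $\delta=2^{-\gamma b}$, $d=\lfloor\gamma b/250\rfloor$, $H=(\mathbb F_2^5)^d$, and $q=|H|=2^{5d}$. Then $\delta\le q^{-50}$ and $q\le2^{b/50}$. The $c$th *digit* of an element of $H^3$ consists of the $c$th group of five bits in each of its three components.

(i) *The random hash.* Choose a linear map $L:\mathbb F_2^b\to H^3$ and elements $s_1,s_2\in H^3$ uniformly and independently. Put $s_3=L\mathbf 1+s_1+s_2$ and $h_i(v)=La_i(v)+s_i$. The $d$ digits of this hash are independent, and $(h_1(v),h_2(v))$ is uniform on $H^6$. Moreover:

- If $v,v'$ share no fiber, then $a_1(v)+a_1(v')$ and $a_2(v)+a_2(v')$ are nonzero and distinct, hence linearly independent. So the hash values of $v$ are independent of those of $v'$.
- If $v\neq v'$ lie in the same $i$-fiber and $i'\ne i$, then $h_{i'}(v)$ and $h_{i'}(v')$ are independent and uniform.

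(ii) *Splitting the matrices.* Normalize by the matrix $S\in2\mathcal K$ from (3), and put $Z_{v,w}=X_{v,w}/(|V||W|)$. Fix $w$ and drop it from the notation. Then $\sum_vZ_v\preceq I$ and $Z_v\preceq\delta I$.

For a fiber $\Phi$, let $Q_\Phi=\sum_{v\in\Phi}Z_v$, and let $P_\Phi$ project onto the eigenspaces of $Q_\Phi$ with eigenvalue above $\sqrt\delta$. Writing $\Phi_i(v)$ for the $i$-fiber of $v$, define
$$M_v^i=Z_v^{1/2}P_{\Phi_i(v)}\quad(i\in[3]),\qquad M^0_v=Z_v^{1/2}-M^1_v-M^2_v-M^3_v .$$
Put $Z^i_v=(M^i_v)^\top M^i_v$ for $0\le i\le3$. These matrices do not depend on the hash, and (1) gives
$$Z_v\preceq4\,(Z^0_v+Z^1_v+Z^2_v+Z^3_v). \tag{6}$$
For every $i$-fiber $\Phi$ we have
$$\sum_{v\in\Phi}Z^i_v=P_\Phi Q_\Phi P_\Phi\preceq Q_\Phi,\qquad Z^i_v\preceq\delta P_\Phi\preceq\sqrt\delta\,Q_\Phi\quad(v\in\Phi). \tag{7}$$
Together with (1), the first inequality yields $\sum_{v\in V}Z^0_v\preceq16I$.

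Next we show that $Z^0$ has little weight on each $i$-fiber $\Phi$. For $i'\ne i$, the points of $\Phi$ lie in distinct $i'$-fibers, whose matrices $Q$ add up to at most $I$. So (7) gives $\sum_{v\in\Phi}Z^{i'}_v\preceq\sqrt\delta I$. Also $(I-P_\Phi)Q_\Phi(I-P_\Phi)\preceq\sqrt\delta I$. Applying (1) to $M^0_v=Z_v^{1/2}(I-P_\Phi)-\sum_{i'\in[3]\setminus\{i\}}M_v^{i'}$, we obtain
$$\sum_{v\in\Phi}Z^0_v\preceq9\sqrt\delta\,I. \tag{8}$$

(iii) *The weight of a bucket.* Fix $p\in H^3$. Apply Lemma 6 to the matrices $Z^0_v/16$. Let $B_c$ consist of the points at which the $c$th digits of $h_1$ and $h_2$ agree with (5), and let $\mathcal N(v)$ be the union of the three fibers of $v$. Here $\rho^d=q^{-6}$. The first assumption follows from (8), since $27\sqrt\delta/16\le q^{-24}$. As $2^d=q^{0.2}$, we get
$$\sum_{v\in V_p}Z^0_v\preceq48\,q^{-5.2}I\preceq48\,q^{-3.5}I. \tag{9}$$

For each $i$-fiber $\Phi$ with $Q_\Phi\neq0$, also apply Lemma 6 to $(Z^i_v)_{v\in\Phi}$, normalized by $Q_\Phi$. This time use the digits of a single map $h_{i'}$ with $i'\ne i$, and take $\mathcal N(v)=\{v\}$. Here $\rho^d=q^{-3}$, and (7) gives the required bounds. We get
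$$\sum_{v\in\Phi\cap V_p}Z^i_v\preceq3\,q^{-2.5}Q_\Phi, \tag{10}$$
which also holds trivially if $Q_\Phi=0$.

Over all choices of $w$, $p$, $i$, and $\Phi$, we have made $2^{\mathcal O(b)}$ applications of Lemma 6. Each fails with probability $2^{-\Omega(b^2)}$. So all instances of (9) and (10) hold with probability $1-o(1)$.

(iv) *The sizes.* The size of $V_p$ has mean $\mu=3^bq^{-6}$ and variance at most $3\cdot2^b\mu$. By Chebyshev's inequality, all buckets have size at least $\mu/2$, except with probability at most $12q^9(2/3)^b=o(1)$. By Markov's inequality, with probability at least $1/2$ there are at most $6|V|/q$ points that are $i$-valid, for each $i$. Fix a hash that has these properties and satisfies (9) and (10).

(v) *Flatness.* Undo the normalization by $S$. Let $S_i\in\mathcal K$ be the average of $X_{v,w'}$ over all $i$-valid $v$ and all $w'\in W$. An $i$-fiber that meets a bucket consists of $i$-valid points. So, for each $w$, the matrices $Q_\Phi$ of these fibers add up to at most $(6/q)S_i$. Now (6), (9), and (10) give
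$$\sum_{v\in V_p}Z_{v,w}\preceq q^{-3.5}\big(192\,S+72(S_1+S_2+S_3)\big)=600\,q^{-3.5}S',$$
where $S'\in\mathcal K$ depends on neither $p$ nor $w$. Multiplying by $|V||W|/|V_p|\le2q^6|W|$ yields
$$X_{p,w}\preceq1200\,q^{-1/2}\,|H^3\times W|\,S' .$$
For large $b$, we have $1200\,q^{-1/2}\le2^{-\gamma b/200}$. □

### 4.4 The Formulas

Let $m=rb$ and divide $[m]$ into $r$ blocks of size $b$. We identify $[3]^m$ with $V^r$ and write its elements as $v=(v^1,\dots,v^r)$. Let $J_1,\dots,J_M$ be the nonempty subsets of $[m]$ that meet at most two blocks; thus $M\le r^24^b$. For $i\in[3]$ and $e\in[M]$, let $y_{i,e}(v)$ be 1 if $v_j=i$ for all $j\in J_e$, and 0 otherwise.

Define $Q_{r,b}$ as the convex hull of the vectors $y(v)$. Every function of a pair $(a_i(v^t),a_i(v^{t'}))$ is an affine function of $y(v)$, as its multilinear expansion shows.

**Lemma 8** *For every fixed $r\geq1$ and all sufficiently large $b$, we have $\mathrm{sxc}(Q_{r,b})>3^{rb}\,2^{-b}$.*

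*Proof.* Suppose that $R=\mathrm{sxc}(Q_{r,b})\le3^{rb}2^{-b}$. Take the matrices $X_v$, $v\in V^r$, from Fact 1, and let $\mathcal K$ be their convex hull.

We begin with the determinant argument of Kiefer and Wolfowitz [10]. Restrict to the sum of the ranges of the $X_v$, and let $S_0$ maximize the determinant on $\mathcal K$. Differentiating $\log\det((1-\lambda)S_0+\lambda X_v)$ at $\lambda=0$ gives $\mathrm{tr}(S_0^{-1}X_v)\le R$. Hence $X_v\preceq RS_0$, and the family is $2^{-b}$-flat in $\mathcal K$.

Apply Lemma 7 to the $r$ factors of $V^r$ in turn, with $W$ the product of the other current factors. Buckets are disjoint and nonempty, so always $|W|\le3^{rb}$. We obtain a hash $(H_t,h^t_1,h^t_2,h^t_3)$ for each block $t$. We also obtain a family $(X_u)$, indexed by $U=H_1^3\times\dots\times H_r^3$, that is $2^{-b/200^r}$-flat in $\mathcal K$. Here $X_u$ is the average of $X_v$ over the product of the buckets named by $u$.

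Take $f$ from Lemma 4 with $n=3r$, and index its coordinates by $(t,j)\in[r]\times[3]$. Write $f$ as a sum of terms on at most two coordinates, and let $K_0$ be the sum of their maximum absolute values. Given a relabeling $\pi$, we define a function $s_\pi$ on $V^r$ as follows. For a term on the coordinates $(t,j)$ and $(t',j')$, choose $i\in[3]\setminus\{j,j'\}$ and evaluate the term at
$$\pi_{t,j}\big(h^t_i(v^t)_j\big)\qquad\text{and}\qquad\pi_{t',j'}\big(h^{t'}_i(v^{t'})_{j'}\big).$$
Add up these values. Then add $K_0$ for each pair $(t,i)$ such that $v^t$ is not $i$-valid.

Each summand is a function of some pair $(a_i(v^t),a_i(v^{t'}))$, so $s_\pi$ is affine in $y(v)$. On the product of buckets named by $u$, it equals $f(\pi(u))$ by (5). At all points outside these products, the penalty $K_0$ makes it nonnegative. Everywhere it is at most $K=(3r+1)K_0$.

Fact 1 therefore provides the matrices $Y_\pi$ required in Lemma 5. That lemma gives
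$$2^{-b/200^r}\ge c\,(\log2R)^{-3r},$$
where $c>0$ depends only on $r$. Since $\log 2R=\mathcal O(b)$, this is false for large $b$. □

It remains to realize $Q_{r,b}$ by a formula of small width. We copy values along paths, as is customary in lower bounds for treewidth [13].

**Lemma 9** *There is a monotone 3CNF formula $F_{r,b}$ of size $\mathcal O(r^3b\,4^b)$, in which each variable occurs at most three times, such that $tw^d(F_{r,b})<(r+8)b$ and $Q_{r,b}$ is a projection of a face of $P(F_{r,b})$.*

*Proof.* Take variables $x^s_{i,j}$ for $i\in[3]$, $j\in[m]$, and $0\le s\le2M$. Introduce the *central clauses* and *path clauses*
$$C_j=\{x^0_{1,j},x^0_{2,j},x^0_{3,j}\},\qquad C^s_{i,j}=\{x^{s-1}_{i,j},x^s_{i,j}\}\quad(1\le s\le2M).$$
For each $i\in[3]$ and $e\in[M]$, let $p_1,\dots,p_g$ be the variables $x^{2e-1}_{i,j}$ with $j\in J_e$. Using new variables, add a *gadget* that consists of the clause $\{p_1,o_1\}$ and, for $2\le c\le g$, the clauses
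$$\{o_{c-1},u_c\},\qquad\{u_c,o_c,u'_c\},\qquad\{p_c,o_c,u''_c\},\qquad\{u'_c,u''_c,u'''_c\}.$$
As $g\le2b$, a gadget has fewer than $8b$ clauses. The formula has size $\mathcal O(mM)$, and each variable occurs at most three times.

Call a model *exact* if every clause contains exactly one true variable. The exact models span a face of $P(F_{r,b})$. In an exact model, the central clauses select a point $v\in[3]^m$, and the values alternate along each path.

In a gadget, we have $o_1=1-p_1$ and $u_c=1-o_{c-1}$. If $u_c=p_c=0$, then $o_c=1$, since otherwise both $u'_c$ and $u''_c$ would be true. In all other cases $o_c=0$. Each case extends uniquely to $u'_c,u''_c,u'''_c$. Thus $o_c=o_{c-1}(1-p_c)$, and so $o_g=y_{i,e}(v)$. Consequently the exact models correspond bijectively to $[3]^m$, and the face projects onto $Q_{r,b}$.

To decompose the dual graph, start with a bag that contains the $m$ central clauses, and attach one path of bags for each $i$. This path proceeds in rounds $s=1,\dots,2M$. In round $s$, for each $j$ in turn, add $C^s_{i,j}$ and then remove $C^{s-1}_{i,j}$, where $C^0_{i,j}=C_j$. These bags have at most $m+1$ clauses.

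The neighbors of gadget $(i,e)$ outside the gadget have the form $C^{2e-1}_{i,j}$ or $C^{2e}_{i,j}$. So it suffices to add the whole gadget to all bags of round $2e$ on path $i$. Every bag then has at most $m+8b$ clauses. □

**Theorem 2** *For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, there is a monotone 3CNF formula $F$, in which each variable occurs at most three times, such that*
$$tw^*(F)\le k,\qquad tw^d(F)\le k,\qquad\|F\|\le2^{\varepsilon k},\qquad\mathrm{sxc}(P(F))\ge(3-\varepsilon)^k .$$

*Proof.* Fix $r$ with $2/(r+8)<\varepsilon$ and $3^{(r-1)/(r+8)}>3-\varepsilon$. Put $b=\lfloor k/(r+8)\rfloor$ and $F=F_{r,b}$. For large $k$, Lemma 9 gives the bounds on the widths and the size. By Lemmas 8 and 9,
$$\mathrm{sxc}(P(F))\ge\mathrm{sxc}(Q_{r,b})>3^{(r-1)b}\ge(3-\varepsilon)^k .\qquad\square$$

An *encoding* of $F$ is a CNF formula whose models, restricted to the variables of $F$, are exactly the models of $F$.

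**Corollary 1** *Let $1\le c<3$ and $d\ge0$ be constants, and let $k$ denote either the incidence treewidth or the dual treewidth. None of the following exists for all satisfiable monotone 3CNF formulas $F$:*

1. *a linear or semidefinite formulation of $P(F)$ of size $\mathcal O(c^k\|F\|^d)$;*
2. *a subtraction-free circuit for $W_F$, or a DNNF for $F$, of size $\mathcal O(c^k\|F\|^d)$;*
3. *an encoding of $F$ of size $\mathcal O(\|F\|^d)$ and primal treewidth at most $k\log_2c+\mathcal O(1)$.*

*Proof.* For the first item, apply Theorem 2 with $\varepsilon$ so small that $c\,2^{\varepsilon d}<3-\varepsilon$.

For circuits, the second item follows from the first by Lemma 2. A DNNF [5] can be made smooth at the cost of a factor $\mathcal O(\|F\|)$, so that the inputs of each disjunction mention the same variables and the output mentions all variables. Replacing $\vee,\wedge,x,\neg x$ by $+,\times,z_x,1$ then gives a circuit to which Lemma 2 applies.

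For the third item, a formula $F'$ of primal treewidth $k'$ has a linear formulation of size $\mathcal O(2^{k'}\|F'\|)$; see [6]. If $F'$ encodes $F$, then $P(F')$ projects onto $P(F)$, and the first item applies again. □
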